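# Single-Phase Quadratic Programming without Boundedness Assumptions

Claude

*Autonomous unpublished manuscript*

A single-phase method for quadratic programming adds a multiple of the infeasibility to the objective function. Gould (1991) proved that, for a feasible problem and a large multiple, local solutions of this composite problem are feasible if the feasible region is bounded or if the solutions met satisfy a second-order condition. We show that these hypotheses cannot simply be deleted. Once free variables have been split, however, an arbitrarily small rank-two change to the composite Hessian makes them unnecessary. A larger change of the same form, computable in polynomial time for rational data, reproduces exactly the stationary points, local solutions and optimal value of any feasible problem. We also consider penalizing all the constraints in a tame norm, such as an $\ell_p$ norm. Gould's conclusion then holds for every feasible problem if and only if the norm is differentiable away from the origin.

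## 1. Introduction

This paper concerns the solution, from an infeasible starting point, of the problem

$$\text{minimize } Q(x)=\tfrac12x^THx+c^Tx\quad\text{subject to } Ax=b,\quad l\le x\le u. \tag{1.1}$$

Here $x\in\mathbb R^n$, $A$ is $m$ by $n$, $H$ is symmetric but possibly indefinite, and the bounds may be infinite. We write $F$ for the feasible region.

Let $x_0$ satisfy the bounds and let $D$ be an $m$ by $k$ matrix, $k\ge1$, with $De=b-Ax_0$, where $e$ is a vector of ones. The polyhedron

$$P=\{(x,y):Ax+Dy=b,\ \ l\le x\le u,\ \ 0\le y\le e\}$$

contains $(x_0,e)$. Gould (1991) takes $D$ diagonal and applies an active-set method to the composite problem

$$\text{minimize } Q(x)+\rho\,e^Ty\quad\text{over }P. \tag{1.2}$$

His Theorem 4.1 states that local solutions of (1.2) yield local solutions of (1.1) for all large $\rho$, provided that $F$ is nonempty and one of the following holds:

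(i) $F$ is bounded;

(ii) only bounded local solutions are met, and each satisfies the second-order condition (SOC), namely that the working constraints are independent and the Hessian is positive definite on their null space.

He leaves open what may be inferred when (1.2) is unbounded along a direction of zero curvature.

Problem (1.2) is an exact penalty problem (see Burke, 1991). The general conditions known to us that exclude infeasible stationary points require a Lipschitz objective or a compact region (see Dolgopolik, 2016, Section 4), and neither is available when $F$ is unbounded and $Q$ is a general quadratic. For bounded regions, Xia, Vera, & Zuluaga (2020) obtain explicit multiplier bounds from Hoffman's constant. For unbounded regions, Gu, Ahmed, & Dey (2020) give a penalty parameter of polynomial size for convex, possibly mixed-integer, quadratic programs, and Jiao, Pham, & Tuyen (2025) give necessary and sufficient conditions for exactness in nonconvex problems. These last two papers concern optimal values and global minimizers. They do not control the other local solutions at which an active-set method may stop.

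We embed (1.2), as the case $\sigma=0$, in the family of quadratic programs

$$\text{minimize } \Phi(x,y)=Q(x)+\big(\rho+\sigma w(x)\big)e^Ty\quad\text{over }P. \tag{1.3}$$

Here $w(x)$ is the sum, over the variables with exactly one finite bound, of the distances to those bounds. Weights that grow with $x$ are familiar from global error bounds (Luo & Luo, 1994), and Jiao *et al.* also allow weighted residuals. What we believe to be new is that an affine weight, however small, suffices. If there are no free variables, then for all but finitely many $\sigma\ge0$ the conclusion of Gould's theorem holds for (1.3) without (i) or (ii). Above an explicit and sharp threshold for $\sigma$, it extends to all stationary points, and the question about zero curvature is resolved as well.

Section 2 contains definitions and two lemmas. The main theorem, which contains Gould's, is proved in Section 3. In Section 4 we discuss the parameters and the sharpness of the result, and in Section 5 we characterize the tame norms for which no weight is needed. An appendix shows that it is coNP-hard to decide whether Gould's conclusion holds for a given instance of (1.2).

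Throughout, $g(x)=Hx+c$ and $z=(x,y)$, and the parameters $\rho$ and $\sigma$ are nonnegative.

## 2. The composite problem

A variable is *one-sided* if exactly one of its bounds is finite, and *free* if neither is. Let $s_j=1$ if only $l_j$ is finite, $s_j=-1$ if only $u_j$ is finite, and $s_j=0$ otherwise. Then $w$ is affine and nonnegative on $P$, with gradient $s$. Thus (1.3) adds to the Hessian of (1.2) the off-diagonal blocks $\sigma se^T$ and $\sigma es^T$, a change of rank at most two.

A free variable may be written as the difference of two nonnegative ones. The resulting linear map onto $F$ is surjective and open, so stationary points, local and global minimizers and the optimal value all correspond, although strictness of minimizers is lost. In this sense there is no loss of generality in assuming that no variable is free.

The recession cone of $P$ is $R\times\{0\}$, where

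$$R=\{d:Ad=0,\ \ d_j\ge0\text{ if }l_j\text{ is finite},\ \ d_j\le0\text{ if }u_j\text{ is finite}\}.$$

When $F$ is nonempty, $R$ is also the recession cone of $F$. If no variable is free, then

$$s^Td=\|d\|_1\quad\text{for all }d\in R. \tag{2.1}$$

Let $\eta$ be the minimum of $e^Ty$ over $P$, so that $\eta=0$ exactly when $F$ is nonempty.

**DEFINITION 2.1** A point $z\in P$ is *spurious* if $e^Ty>\eta$. For a feasible problem, this means that $y\ne0$.

For a nonempty face $G$ of $P$, let $L(G)$ be the subspace parallel to its affine hull, and let $T(G)=\{d:(d,0)\in L(G)\}$. Each $z\in P$ lies in the relative interior of exactly one face, which we call $G_z$.

**DEFINITION 2.2** A point $z\in P$ is *stationary* for (1.3) if $\nabla\Phi(z)^T(z'-z)\ge0$ for all $z'\in P$. It is a *second-order point* if, in addition, the Hessian of $\Phi$ is positive semi-definite on $L(G_z)$.

Every local minimizer is a second-order point. So is every stationary point satisfying SOC, because the null space of the working constraints contains $L(G_z)$. Second-order points are the natural output of active-set methods (see Gill & Wong, 2015). At a stationary point $\nabla\Phi(z)$ is orthogonal to $L(G_z)$, and in particular

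$$g(x)+\sigma(e^Ty)s\ \perp\ T(G_z). \tag{2.2}$$

**DEFINITION 2.3** A face $G$ is *flat* if it has a recession direction $(d,0)$ with $Hd\perp T(G)$ and $Hd\ne0$.

Such a $d$ lies in $R\cap T(G)$, so $d^THd=0$. Flatness does not depend on $\rho$ or $\sigma$.

Hoffman's (1952) theorem states that the distance to the solution set of a consistent linear system is at most a constant times the violation. We apply it to the constraints of $P$ together with $e^Ty\le\eta$. This gives a constant $\kappa$ such that every $z\in P$ has a *companion* $\bar z=(\bar x,\bar y)\in P$ with

$$e^T\bar y=\eta,\qquad\|\bar x-x\|_1\le\kappa\,(e^Ty-\eta). \tag{2.3}$$

Any constant with this property may be used below. Stepping towards a nearby feasible point is a standard device in exact penalization (Clarke, 1983), and here it gives the following estimate.

**LEMMA 2.1** *Let $z\in P$ have companion $\bar z$, and let $\delta=e^Ty-\eta$. Then for every $z'=(x',y')\in P$,*

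$$\nabla\Phi(z')^T(\bar z-z)\le\delta\,\big\{\kappa\big(\|g(x')\|_\infty+\sigma k\big)-\rho-\sigma w(x')\big\}. \tag{2.4}$$

*Proof.* The left-hand side equals

$$\big(g(x')+\sigma(e^Ty')s\big)^T(\bar x-x)-\delta\big(\rho+\sigma w(x')\big).$$

Now use (2.3), $\|s\|_\infty\le1$ and $0\le e^Ty'\le k$. □

**LEMMA 2.2** *There is a constant $\beta$ with the following property. If $G$ is a face that is not flat, $(x,y)\in G$, $t\ge0$ and $g(x)+ts\perp T(G)$, then $\|g(x)\|_\infty\le\beta(1+t)$.*

*Proof.* Fix $G$. The triples $(x,y,t)$ in question form a polyhedron. If it is nonempty, it is the sum of the convex hull of finitely many points $(x^i,y^i,t^i)$ and the cone generated by finitely many directions $(d^j,0,\tau^j)$. Here $t^i\ge0$, and we may scale so that $\tau^j\in\{0,1\}$.

Each $(d^j,0)$ is a recession direction of $G$, and $Hd^j+\tau^js\perp T(G)$. As $G$ is not flat, $Hd^j=0$ whenever $\tau^j=0$. In any representation of $(x,y,t)$, the coefficients of the directions with $\tau^j=1$ sum to at most $t$. Hence

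$$\|g(x)\|_\infty\le\max_i\|g(x^i)\|_\infty+t\max_j\|Hd^j\|_\infty ,$$

where an empty maximum is zero. There are finitely many faces, so one $\beta$ serves for all. □

## 3. Exactness

When no variable is free, we define

$$\nu=\max\{|H_{ij}|:x_j\text{ is one-sided}\},\qquad \gamma=\max\{\|g(x)\|_\infty:l\le x\le u,\ w(x)=0\}.$$

The second maximum is over a nonempty bounded box, and so is finite. Our main result is as follows.

**THEOREM 3.1** *Let $\rho_0=\kappa k(\beta+1)$.*

(a) *Suppose that $\rho>\rho_0(1+\sigma)$. Then every spurious stationary point $z$ of (1.3) is the end of a half-line $\{(x+td,y):t\ge0\}\subseteq G_z$ on which $\Phi$ is constant and for which $d^THd=0$ and $Hd\neq0$.*

(b) *Suppose that no variable is free. There is a finite set $\Sigma$ such that, whenever $\sigma\notin\Sigma$ and $\rho>\rho_0(1+\sigma)$, no second-order point of (1.3) is spurious. In particular, if $F$ is nonempty, every local solution of (1.3) then has $y=0$ and yields a local solution of (1.1).*

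(c) *Suppose that no variable is free and that*

$$\sigma\ge\kappa\nu,\qquad\rho>\kappa(\gamma+\sigma k). \tag{3.1}$$

*Then no stationary point of (1.3) is spurious. If $F$ is nonempty, the following also hold.*

1. *The stationary points, local minimizers, strict local minimizers and global minimizers of (1.3) are exactly the points $(x,0)$ for which $x$ has the same property for (1.1). The two infima are equal.*
2. *If $\Phi\to-\infty$ along a half-line $(x+td,y)$ in $P$, then $Q\to-\infty$ along the half-line $\bar x+td$ in $F$, where $(\bar x,0)$ is a companion of $(x,y)$.*

*Proof.* (a) Let $z$ be spurious and stationary. Take $z'=z$ in (2.4). The left-hand side is nonnegative, $\delta>0$ and $w(x)\ge0$, so

$$\rho\le\kappa\big(\|g(x)\|_\infty+\sigma k\big).$$

Suppose that $G_z$ is not flat. By (2.2), Lemma 2.2 applies with $t=\sigma e^Ty\le\sigma k$. Therefore

$$\rho\le\kappa\big(\beta+(\beta+1)k\sigma\big)\le\rho_0(1+\sigma),$$

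contrary to assumption. Hence $G_z$ is flat.

Let $d$ be as in Definition 2.3. The half-line lies in $G_z$, and

$$\Phi(x+td,y)-\Phi(x,y)=t\big(g(x)^Td+\sigma(e^Ty)s^Td\big)+\tfrac12t^2d^THd. \tag{3.2}$$

The first term vanishes by (2.2), and the second because $d^THd=0$.

(b) Consider each flat face $G$ on which $y$ is not identically zero. Fix a direction $d^G$ as in Definition 2.3, and a point $(x^G,y^G)\in G$ with $y^G\ne0$. By (2.1), $s^Td^G>0$, so we may define

$$\sigma_G=-\frac{g(x^G)^Td^G}{(s^Td^G)(e^Ty^G)}.$$

Let $\Sigma$ be the finite set of these numbers. It does not depend on $\rho$.

Let $z$ be a spurious second-order point, with $\rho>\rho_0(1+\sigma)$. By the proof of (a), $G=G_z$ is one of the faces just considered. Write $d=d^G$. The Hessian of $\Phi$ has the quadratic form

$$(p,q)\mapsto p^THp+2\sigma(s^Tp)(e^Tq).$$

This form is positive semi-definite on $L(G)$ and vanishes at $(d,0)\in L(G)$. Thus $(d,0)$ lies in the null space of its restriction to $L(G)$; that is,

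$$p^THd+\sigma(s^Td)\,e^Tq=0\quad\text{for all }(p,q)\in L(G). \tag{3.3}$$

On the other hand, (2.2) gives

$$g(x)^Td+\sigma(s^Td)\,e^Ty=0. \tag{3.4}$$

Put $(p,q)=(x^G-x,\,y^G-y)$ in (3.3) and add (3.4). The result is

$$g(x^G)^Td+\sigma(s^Td)\,e^Ty^G=0,$$

and so $\sigma=\sigma_G\in\Sigma$. The last assertion of (b) follows because $F\times\{0\}\subseteq P$ and $\Phi(x,0)=Q(x)$.

(c) Let $x'$ satisfy the bounds. Moving each one-sided variable to its bound changes $x'$ by $w(x')$ in the 1-norm, so $\|g(x')\|_\infty\le\gamma+\nu w(x')$. Put $\theta=\rho-\kappa(\gamma+\sigma k)>0$. Since $\sigma\ge\kappa\nu$, inequality (2.4) gives

$$\nabla\Phi(z')^T(\bar z-z)\le-\theta(e^Ty-\eta)\quad\text{for all }z,z'\in P. \tag{3.5}$$

Taking $z'=z$ shows that no spurious point is stationary.

Now let $F$ be nonempty. Every stationary point of (1.3) has $y=0$. Restriction to $F\times\{0\}$ shows that each of the four properties in assertion 1 passes from (1.3) to (1.1).

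For the converse, let $x^*$ be stationary for (1.1) and put $z^*=(x^*,0)$. For any $z\in P$, (3.5) gives

$$\nabla\Phi(z^*)^T(z-z^*)=g(x^*)^T(\bar x-x^*)-\nabla\Phi(z^*)^T(\bar z-z)\ge0,$$

so $z^*$ is stationary. Next, integrating (3.5) along the segment from $z$ to $\bar z$ gives

$$\Phi(x,y)\ge Q(\bar x)+\theta\,e^Ty\quad\text{for all }(x,y)\in P. \tag{3.6}$$

This proves the claims about infima and global minimizers. By (2.3), $\bar x\to x^*$ as $z\to z^*$, and $\bar x=x$ when $y=0$. Hence (3.6) also proves the claims about local and strict local minimizers.

Finally, let $d\in R$. By (2.1), $\|Hd\|_\infty\le\nu s^Td$, so

$$g(\bar x)^Td\le g(x)^Td+\kappa\nu(e^Ty)s^Td\le g(x)^Td+\sigma(e^Ty)s^Td.$$

Comparison with (3.2) shows that, for all $t\ge0$,

$$Q(\bar x+td)-Q(\bar x)\le\Phi(x+td,y)-\Phi(x,y).$$

This proves assertion 2. □

Since $\Sigma$ is finite, part (b) applies to all sufficiently small positive $\sigma$. It does not assert that (1.3) is bounded below; that requires a larger $\sigma$, as in part (c). Assertion 2 includes directions of zero curvature, the case that Gould left open for (1.2). Assertion 1 gives, for (1.3), the coincidence of solutions in his Corollary 4.3, with no second-order condition and one threshold for all solutions.

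Setting $\sigma=0$ in part (a), we obtain a result for the unmodified problem, in which free variables are allowed.

**COROLLARY 3.2** *Suppose that $F$ is nonempty and $\rho>\rho_0$. A stationary point $z$ of (1.2) has $y=0$ in each of the following cases:*

(i) *$Hd=0$ for every $d\in R$ with $d^THd=0$;*

(ii) *$z$ satisfies SOC or is a strict local minimizer.*

*Proof.* Each condition excludes the half-line of Theorem 3.1(a). □

This contains Gould's theorem, since $R=\{0\}$ when $F$ is bounded. Case (i) also covers every problem for which $H$ is positive semi-definite, or $d^THd>0$ for all nonzero $d\in R$.

## 4. The choice of parameters

Suppose that no variable is free and that the data are rational, with the equations scaled so that $A$ and $D$ are integral. We use the following result of Cook, Gerards, Schrijver, & Tardos (1986). Let $M$ be an integral matrix with $N$ columns and no subdeterminant larger than $\Delta$ in modulus. If $Mz\le h$ and $Mz\le h'$ are both solvable, then each solution of the first is within $N\Delta\|h-h'\|_\infty$, in the maximum norm, of a solution of the second.

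We apply this to the constraints of $P$ together with an upper bound on $e^Ty$. It follows that (2.3) holds with $\kappa=n(n+k)\Delta$, where $\Delta\ge1$ bounds the moduli of the subdeterminants of

$$\begin{bmatrix}A&D\\0&e^T\end{bmatrix}.$$

Hadamard's inequality supplies such a $\Delta$, while $\nu$ and $\gamma$ can be read from the data. Thus parameters satisfying (3.1) can be computed in polynomial time. With these parameters, any stationary point having $y\ne0$ proves that (1.1) is infeasible.

Much smaller constants may be valid. Suppose that the bounds are just $x\ge0$, and take $x_0=0$, $k=1$ and $D=b$. For any $\hat x\in F$, the point $(x+y\hat x,0)$ is a companion of $(x,y)$, so $\kappa=\|\hat x\|_1$ will do. If the constants are unknown, one may take $\rho=\sigma^2$, which satisfies (3.1) as soon as $\sigma>\max\{1,\kappa\nu,\kappa(\gamma+k)\}$.

The modification is compatible with sparsity. If $w(x)$ and $e^Ty$ are introduced as new variables, each defined by one equation, the Hessian gains only two nonzeros. For fixed $\sigma$, the parameter $\rho$ enters only the linear term, as in Gould's parametric procedure.

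To see that Theorem 3.1 is sharp, consider, for $0\le a\le1$, the problem

$$\text{minimize } x_1(a-x_2)\quad\text{subject to } x_2=0,\quad x_1\ge0,\quad0\le x_2\le1. \tag{4.1}$$

It is solved by $x=0$. With $x_0=(0,1)$ and $D=-1$, we have $y=x_2$ on $P$, $w(x)=x_1$ and $\kappa=\nu=1$. Thus

$$\Phi=x_1\big(a-(1-\sigma)y\big)+\rho y.$$

Fix any $\sigma$ with $0\le\sigma<1=\kappa\nu$.

If $a=1-\sigma$, then

$$\Phi=\rho+(1-y)\big((1-\sigma)x_1-\rho\big).$$

For every $\rho$, each point with $y=1$ and $x_1>\rho/(1-\sigma)$ is therefore a spurious local minimizer. The case $\sigma=0$ shows that Gould's hypotheses cannot simply be deleted. The other cases show that the exceptional set in part (b) is needed.

If $a=0$, then $\Phi$ is unbounded below on $y=1$ for every $\rho$, although $Q$ vanishes on $F$. So the threshold $\kappa\nu$ in (3.1) cannot be replaced by any smaller multiple of $\kappa\nu$.

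The rank of the change in part (c) is also minimal. A quadratic term that vanishes when $y=0$ has the form $y(\alpha_0+\alpha_1x_1+\alpha_2y)$ on $P$. When $a=0$, boundedness of the composite objective requires $\alpha_1\ge1$, and the Hessian of this term then has rank two.

Finally, unless P = NP, there is no efficient exact test for whether the unmodified problem may safely be used. The following result is proved in the appendix.

**THEOREM 4.1** *It is coNP-hard to decide, for a feasible rational instance, whether every local minimizer of (1.2) has $y=0$ for all sufficiently large $\rho$.*

## 5. Other measures of infeasibility

We now ask whether the weight can be avoided by measuring infeasibility differently. Problem (4.1) with $a=1$ shows that changing the norm is not enough while the bounds remain as constraints, since only the scalar $x_2$ is then penalized. We therefore penalize all the constraints.

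Let $\|\cdot\|$ be a norm on $\mathbb R^M$, let $B$ be an $M$ by $n$ matrix and let $K\subseteq\mathbb R^M$ be a polyhedron. In this section we write

$$F=\{x:Bx\in K\},\qquad v(x)=\min_{\zeta\in K}\|Bx-\zeta\|,\qquad\phi_\rho=Q+\rho v.$$

Problem (1.1) is the case $Bx=(Ax,x)$ and $K=\{b\}\times[l,u]$.

We call a norm *tame* if it is definable in an o-minimal expansion of the real field. Semi-algebraic norms are tame, and so are all $\ell_p$ norms (Wilkie, 1996). We need two facts about such structures (van den Dries, 1998, Chapters 3 and 6). First, a definable family of nonempty sets has a definable selection. Second, a definable real function on $(0,\infty)$ is, for large arguments, continuous and either constant or strictly monotone.

**THEOREM 5.1** *For a tame norm on $\mathbb R^M$, the following are equivalent.*

(i) *The norm is differentiable at every nonzero vector.*

(ii) *For every $n$, every $B$ and $K$ with $F$ nonempty, and every quadratic $Q$, there is a $\rho^*$ such that, for $\rho>\rho^*$, all local minimizers of $\phi_\rho$ over $\mathbb R^n$ lie in $F$, and hence are local minimizers of $Q$ over $F$.*

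*Proof.* Suppose that (i) holds. We first show that there is a constant $C>0$ such that

$$\rho\le C\,(1+v(x)) \tag{5.1}$$

whenever $x\notin F$ is a local minimizer of $\phi_\rho$.

Let $\zeta\in K$ attain $v(x)$, and put $r=Bx-\zeta\ne0$. Let $\{\zeta':E\zeta'=f\}$ be the affine hull of the face of $K$ that has $\zeta$ in its relative interior; we fix one pair $(E,f)$ for each face. Let $T$ be the null space of $EB$, and let $\Pi$ be the orthogonal projector onto $T$.

For $d\in T$ and small $|t|$ we have $\zeta+tBd\in K$, and so $v(x+td+p)\le\|r+Bp\|$. Local minimality now gives

$$Q(x+td+p)+\rho\|r+Bp\|\ge Q(x)+\rho\|r\|\quad\text{for all small }t\text{ and }p. \tag{5.2}$$

Taking $p=0$ shows that $\Pi g(x)=0$.

Suppose that $d\in T$ and $\Pi Hd=0$. Then $d^THd=0$, so $Q(x+td)=Q(x)$ for all $t$. For each small $t$, the left-hand side of (5.2) is therefore locally minimized at $p=0$. By (i),

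$$g(x+td)+\rho B^T\lambda=0\quad\text{for all small }t,$$

where $\lambda$ is the gradient of the norm at $r$. Hence $Hd=0$.

We have shown that the null space of the linear map $\Lambda:x'\mapsto(EBx',\Pi Hx')$ is contained in that of $H$. Thus $H=W\Lambda$ for a matrix $W$ that depends only on the face. But $\Lambda x=(f+Er,-\Pi c)$, and $K$ has finitely many faces. It follows that

$$\|g(x)\|_2\le C_1(1+v(x)),$$

with $C_1$ independent of $x$ and $\rho$.

By Hoffman's theorem there is an $\bar x\in F$ with $\|\bar x-x\|_2\le C_2v(x)$, where $C_2$ is also independent of $x$ and $\rho$. Since $v$ is convex,

$$v(x+t(\bar x-x))\le(1-t)v(x)\quad\text{for }0\le t\le1.$$

Local minimality then gives $\rho v(x)\le g(x)^T(\bar x-x)$. So $\rho\le C_2\|g(x)\|_2$, and (5.1) follows.

Now suppose that there are local minimizers outside $F$ for arbitrarily large $\rho$. By (5.1), for each $\tau>0$ there is a triple $(x,\rho,\varepsilon)$ such that $\rho\ge\tau$, $v(x)\ge\tau$, $\varepsilon>0$, and $x$ minimizes $\phi_\rho$ over the ball of radius $\varepsilon$ about $x$. These conditions are definable, so we may select definable functions $x(\tau)$, $\rho(\tau)$ and $\varepsilon(\tau)$. For large $\tau$ they are continuous. Moreover, $\rho(\tau)$ and $v(x(\tau))$ tend to infinity, and so are eventually strictly increasing.

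Fix such a large $\tau$. If $\tau'>\tau$ is close enough to $\tau$, each of $x=x(\tau)$ and $x'=x(\tau')$ lies in the ball belonging to the other. With $\rho=\rho(\tau)$ and $\rho'=\rho(\tau')$, we thus have

$$\phi_\rho(x)\le\phi_\rho(x')\quad\text{and}\quad\phi_{\rho'}(x')\le\phi_{\rho'}(x).$$

Adding these inequalities, as in the classical argument for global minimizers (Fiacco & McCormick, 1968), gives

$$(\rho'-\rho)\big(v(x')-v(x)\big)\le0.$$

Both factors are positive. This contradiction proves (ii).

Conversely, suppose that the norm has distinct subgradients $\lambda_1$ and $\lambda_2$ at some $r\ne0$. Then $\lambda_i^Tr=\|r\|$, and $\lambda_i^T\zeta\le\|\zeta\|$ for all $\zeta$. Put $h=r+\varepsilon(\lambda_2-\lambda_1)$ and $\alpha_i=\lambda_i^Th$. For small $\varepsilon>0$ we have $0<\alpha_1<\alpha_2$. Take $n=2$ and

$$Q(x)=-x_1x_2,\qquad Bx=x_1h,\qquad K=\{\zeta:\lambda_i^T\zeta\le-\|r\|,\ i=1,2\}.$$

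The set $F$ is nonempty, since it contains every $x$ with $x_1$ sufficiently negative. For $\zeta\in K$,

$$\|x_1h-\zeta\|\ge\lambda_i^T(x_1h-\zeta)\ge\alpha_ix_1+\|r\|.$$

Hence

$$\phi_\rho(x)\ge\rho\|r\|+\max_{i=1,2}(\rho\alpha_i-x_2)x_1,$$

with equality when $x_1=0$, because $-r\in K$. If $\rho\alpha_1<x_2<\rho\alpha_2$, the maximum is nonnegative for all $x_1$. Each such point $(0,x_2)$ is therefore a local minimizer outside $F$, and this holds for every $\rho>0$. So (ii) fails. □

**COROLLARY 5.2** *Suppose that (1.1) is feasible and that $1<p<\infty$. For all sufficiently large $\rho$, every local minimizer over $\mathbb R^n$ of*

$$Q(x)+\rho\Big(\|Ax-b\|_p^p+\|(l-x)_+\|_p^p+\|(x-u)_+\|_p^p\Big)^{1/p}$$

*is a local solution of (1.1).*

Problem (4.1) with $a=1$ marks the limits of this corollary. For $p=1$, the infeasible points $(x_1,1)$ with $\rho<x_1<2\rho$ are local minimizers. For $1<p<\infty$, the infeasible point $(\rho,1)$ is stationary. The corollary therefore cannot be obtained from conditions that exclude infeasible stationary points.

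## 6. Conclusions

The hypotheses of Gould's single-phase theorem cannot be dropped for (1.2) itself, but we have given two ways of dispensing with them. The first splits any free variables and makes a rank-two change to the Hessian. The problem remains a quadratic program, and for parameters satisfying (3.1) its stationary points and unbounded directions can be interpreted directly. The second penalizes all the constraints in a tame norm that is differentiable away from the origin; our proof gives no explicit threshold in that case. We have not tested either formulation numerically.

## Appendix

Here we prove Theorem 4.1. Given a 3-CNF formula with $N$ clauses, form the usual graph with one vertex for each occurrence of a literal. Two vertices are joined if they lie in the same clause or are complementary. The independence number $\alpha$ of this graph is at most $N$, with equality exactly when the formula is satisfiable.

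Let $J$ be the adjacency matrix. The theorem of Motzkin & Straus (1965) states that

$$\min\{\xi^T(I+J)\xi:\xi\ge0,\ e^T\xi=1\}=1/\alpha .$$

Put $S=N(I+J)-ee^T$. Then $\xi^TS\xi\ge0$ for all $\xi\ge0$, and equality holds for some nonzero $\xi\ge0$ exactly when the formula is satisfiable.

Consider the feasible problem

$$\text{minimize }\ \xi^TS\xi+(1-\omega)e^T\xi\quad\text{subject to }\ \omega=0,\quad\xi\ge0,\quad0\le\omega\le1.$$

Start from $\xi=0$, $\omega=1$, with $D=-1$, so that $y=\omega$ on $P$. The objective of (1.2) is then

$$\rho+\xi^TS\xi+(1-y)(e^T\xi-\rho). \tag{A.1}$$

If the formula is unsatisfiable, then $d^THd>0$ for every nonzero $d\in R$. By Corollary 3.2(i), all local minimizers have $y=0$ for large $\rho$.

If it is satisfiable, then for any $\rho$ we may choose $\xi^*\ge0$ with $\xi^{*T}S\xi^*=0$ and $e^T\xi^*>\rho$. At the point with $\xi=\xi^*$ and $y=1$, the function (A.1) has the value $\rho$, and it is at least $\rho$ at all nearby points of $P$. This point is a local minimizer with $y\ne0$.

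The property in Theorem 4.1 therefore holds exactly when the formula is unsatisfiable. □
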